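# Stable recovery from periodic features: sinusoids need a product, jumps need a sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soltani and Hegde recover an $s$-sparse vector in $\mathbb R^n$, of norm at most $R$, to accuracy $\varepsilon$ from about $s\log(n/s)\cdot\log(R/\varepsilon)$ noisy sinusoidal features. Such a vector is described by about $s\log(n/s)+s\log(R/\varepsilon)$ bits, so the product looks wasteful. We prove that it is necessary, for every feature matrix and every decoder, if recovery must also tolerate approximately sparse vectors.

The obstacle is the regularity of the sinusoid. Every nonconstant Lipschitz periodic link needs the product, whereas a square wave or a sawtooth needs only the sum. Between these cases, the best links with modulus of continuity $(\log 1/\delta)^{-\beta}$ undergo a phase transition at $\beta=1/2$. We give matching upper and lower bounds on both sides of it.

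## 1. Introduction

### 1.1 Setup

Random sinusoidal features [2] apply a random linear map to a data vector and then take an entrywise sinusoid. Soltani and Hegde [1] showed how to invert such a map on sparse vectors. Their matrix is $A=DB$, where $B$ has $q=O(s\log(n/s))$ Gaussian rows and $D$ stacks $k$ random diagonal blocks. Their algorithm, MF-Sparse, estimates each entry of $Bx$ with a matched filter and then runs CoSaMP. With noise variance $\sigma^2$ and constant failure probability, it uses
$$m=O\big((1+\sigma^2)\,s\log(n/s)\log(Rq/\varepsilon)\big)$$
features. They note that the guarantee extends to vectors that are not exactly sparse.

We ask how far this bound can be improved while keeping that robustness. Let $\operatorname{tail}_s(x)$ be the Euclidean distance from $x$ to the $s$-sparse vectors. We require the usual instance-optimal guarantee
$$\|\hat x-x\|\le K\operatorname{tail}_s(x)+\varepsilon. \tag{1.1}$$
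We allow any matrix, and we also allow other periodic link functions in place of the sinusoid.

### 1.2 Contributions

Write
$$L=\log\frac R\varepsilon,\qquad H=\log\frac{en}s,\qquad \kappa=\log(1+\sigma^{-2}),\qquad Q=\frac{s\log(Kn/s)}{\log K}.$$

**Sinusoids.** For real or complex sinusoids, the optimal number of features is
$$m\asymp Q\,(1+L/\kappa). \tag{1.2}$$
This holds with absolute constants for all $s\le n$, all $\sigma\ge0$ and all $K_0\le K\le R/(16\varepsilon)$, where $K_0$ is an absolute constant. For constant $K$ and $\sigma\ge1$, the bound of [1] can therefore be improved by deleting $q$ from its logarithm, and no further. The upper bound also covers the real sine model, whose analysis was left open in [1].

**Other links.** For $\beta\ge0$ define
$$f_\beta(\theta)=\frac{\operatorname{sign}(\sin\theta)}{\big(\log(e/|\sin\theta|)\big)^{\beta}},$$
with value $0$ where $\sin\theta=0$. Thus $f_0$ is the square wave, and $f_\beta$ is continuous for $\beta>0$. For constant $K\ge K_0$ and $\sigma\ge1$ we obtain the following rates.

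| Periodic link | Optimal number of features |
|---|---|
| Lipschitz and nonconstant (sine, triangle wave) | $\sigma^2 s\,HL$ |
| Bounded variation with a jump (square wave, sawtooth) | $\sigma^2 s\,(H+L)$ |
| $f_\beta$ with $\beta\ne1/2$ | $\sigma^2 s\,(HL^{\min(1,2\beta)}+L)$ |

No link with the same modulus of continuity as $f_\beta$ does better. At $\beta=1/2$ our bounds differ by a factor $\log^2L$. We also show that uniform dithering removes the whole advantage of a jump.

### 1.3 Techniques

The hard signal is a sum of sparse layers of geometrically decreasing size. A stable decoder finds the top layer. With complex exponentials, that layer can be removed from the features by a rotation, which exposes the next one. The features must therefore carry the supports of all the layers.

For a general link this subtraction is impossible, and our main step replaces it. We construct an auxiliary channel that reveals a random number of binary digits of a randomly shifted phase. It permits subtraction, and it is at least as informative as the true feature about every random variable. The modulus of continuity of the link controls how many digits it needs.

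For the upper bound, a jump lets a feature report the sign of a linear measurement of any small size. One set of such signs locates the large coordinates at every scale. After that, $B$ needs essentially only $O(s)$ rows.

### 1.4 Comparison with prior work

For exactly sparse signals, Boufounos [3] showed that dithered square waves achieve rates governed by metric entropy. Theorem 3.2 shows that such rates are impossible for those features under (1.1) with constant $K$. The two-stage method of [1], whose first stage comes from [7], was extended to modulo measurements in [16]. Instance-optimal guarantees for nonlinear observations appear in [13, 14], and discontinuous links under Gaussian designs are treated in [15]. We know of no earlier result that determines how the regularity of the link affects the optimal number of features over all designs.

The layered signal and the peeling argument are due to Do Ba, Indyk, Price and Woodruff [4], who used them to bound the size of linear sketches. Price and Woodruff [5] proved the bound $\Omega(s\log(n/s)/\log K)$ for exact linear measurements using Gaussian channel capacity. Our lower bound for sinusoids adapts these two arguments. They do not apply directly to other links, and the square wave shows that the product bound can fail there. Our channel comparison uses the "less noisy" order of Körner and Marton [10], and it is a multiscale version of the comparison with erasure channels in [11].

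Locating large coordinates from the signs of a CountSketch, and then estimating only those coordinates, is due to Nakos [6]. For unit vectors he uses $O(s\log n+s\varepsilon^{-4})$ sign measurements, with a smaller constant $K$ than ours. Section 2.3 follows that plan.

## 2. Mathematical model and algorithm

A *link* is either $\theta\mapsto e^{i\theta}$ or a measurable $2\pi$-periodic function $f:\mathbb R\to[-1,1]$. We observe
$$y_j=f(\langle a_j,x\rangle+\xi_j)+e_j,\qquad j=1,\dots,m. \tag{2.1}$$
The $e_j$ are independent $\mathcal N(0,\sigma^2)$ variables. For the complex link, both the real and the imaginary part receive such noise independently. The *design* consists of the matrix $A$ with rows $a_j$ and the offsets $\xi$. It may have any distribution independent of $x$ and $e$, and the decoder knows it.

A scheme is *$K$-stable* if, for each $x$ with $\|x\|\le R$, (1.1) holds with probability at least $3/4$. Let $m_f$ be the least $m$ for which such a scheme exists.

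Throughout, $1\le s\le n$ and $2\le K\le R/(16\varepsilon)$. Logarithms are natural and $\|\cdot\|$ is the Euclidean or operator norm. The constants $c,C$ may change from line to line. They are absolute, except that in Section 2 and Corollary 3.6 they may depend on a link other than the sinusoid.

In this section $x$ is fixed with $\|x\|\le R$, and $B\in\mathbb R^{q\times n}$ has independent $\mathcal N(0,1/q)$ entries.

### 2.1 Line spectral estimation

We control the first stage of [1] in mean square. This avoids a union bound over the $q$ tones.

**Lemma 2.1.** *Let $0<\eta\le R/2$. Suppose that either*

*(i) $f=\sin$ and $\sigma\ge0$, or*

*(ii) $f$ is real, has bounded variation on a period, is not almost everywhere constant, and $\sigma\ge1$.*

*Then a design $A=DB$ with $k=O(1+\log(R/\eta)/\kappa)$ diagonal blocks yields an estimate $w$ with $\|w-Bx\|\le\eta$, with probability at least $0.99$.*

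*Proof.* Put $\nu=c\eta/R\le1/2$. We may assume $\sigma\ge\nu$, since the decoder can add noise, and the value of $k$ chosen below is $O(1)$ at $\sigma=\nu$.

For each coordinate $z$ of $(\sqrt q/R)Bx$, draw $t_1,\dots,t_k$ independently and uniformly from $[-\pi/\nu,\pi/\nu]$. Observe $u_j=f(t_jz+\xi_j)+e_j$. The offsets are zero in case (i), and independent and uniform on $[0,2\pi)$ in case (ii). Let $\hat z$ minimize $\sum_j(u_j-f(t_jv+\xi_j))^2$ over the grid $\nu^{12}\mathbb Z\cap[-1/\nu,1/\nu]$, which has at most $\nu^{-15}$ points.

*Separation.* Fix $v,v'$ with $|v-v'|\ge\nu$, and put $\Delta=f(tv+\xi)-f(tv'+\xi)$. We claim that
$$\mathbb E\exp(-\Delta^2/8\sigma^2)\le e^{-c\kappa}. \tag{2.2}$$

In case (ii), choose a nonzero Fourier coefficient $\hat f(j)$ with $j\ne0$. By Parseval's identity,
$$\mathbb E\Delta^2\ge|\hat f(j)|^2\,\mathbb E\big[2-2\cos(jt(v-v'))\big]\ge|\hat f(j)|^2(2-2/\pi).$$
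Since $\Delta^2/8\sigma^2\le1/2$, the left side of (2.2) is at most $1-\mathbb E\Delta^2/16\sigma^2$. This proves the claim, because $\kappa\le\sigma^{-2}$.

In case (i), $\Delta=2\sin(t(v-v')/2)\cos(t(v+v')/2)$. For $0<u<1$, each of the sets $\{|\sin|\le u\}$ and $\{|\cos|\le u\}$ fills at most a fraction $u$ of every quarter period. It therefore fills at most a fraction $2u$ of $[0,b]$ when $b\ge\pi/2$. For the cosine this also holds when $b<\pi/2$, by monotonicity. Hence $\Pr(|\Delta|\le2u^2)\le4u$.

It follows that the left side of (2.2) is at most $C\sqrt\sigma$, and also at most $\frac12+\frac12e^{-c/\sigma^2}$. The first bound proves (2.2) for $\sigma$ below a small constant, and the second proves it for all other $\sigma$.

*Error of one tone.* Take $k=\lceil C\log(1/\nu)/\kappa\rceil$. If $z$ is on the grid, the left side of (2.2), raised to the power $k$, bounds the probability that a given grid point at distance at least $\nu$ fits the data as well as $z$. A union bound gives $\Pr(|\hat z-z|\ge\nu)\le\nu^4$.

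For general $|z|\le1/\nu$, let $z^*$ be a nearest grid point. In both cases,
$$\mathbb E\big(f(tz+\xi)-f(tz^*+\xi)\big)^2\le C|z-z^*|/\nu\le C\nu^{11}.$$
In case (ii) this uses bounded variation and the uniform offset. Since $\sigma\ge\nu$, we have $\sigma^2\kappa\ge\nu^2$, and so $k/\sigma^2\le C\nu^{-3}$. The laws of the data under $z$ and $z^*$ thus have relative entropy at most $C\nu^8$. Pinsker's inequality gives $\Pr(|\hat z-z|>2\nu)\le C\nu^4$.

The error is at most $2/\nu$ when $|z|\le1/\nu$, and at most $2|z|\le2\nu z^2$ otherwise. As $z$ is a centered Gaussian of variance at most $1$,
$$\mathbb E(\hat z-z)^2\le4\nu^2+C\nu^4(2/\nu)^2+4\nu^2\,\mathbb Ez^4\le C\nu^2.$$
Stack the estimates and multiply by $R/\sqrt q$ to obtain $w$. Then $\mathbb E\|w-Bx\|^2\le C\nu^2R^2$, and Markov's inequality completes the proof. ∎

### 2.2 Sparse recovery

The second stage can use a set $S$ of candidate coordinates, which may miss a few large ones. We read $r\log(en/r)$ as $0$ at $r=0$.

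**Lemma 2.2.** *There are absolute constants $C_1\ge1$ and $K_0\ge3C_1$ such that each statement below holds with probability at least $0.95$ over $B$, for all $w$ with $\|w-Bx\|\le\eta$.*

*(a) Fix $S\subseteq[n]$ and an integer $0\le r\le n$. If $q\ge C(1+|S|+r\log(en/r))$, a polynomial-time decoder achieves $\|\hat x-x\|\le C_1(\operatorname{tail}_r(x_{S^c})+\eta)$.*

*(b) If $K\ge K_0$ and $q\ge CQ$, an $s$-sparse minimizer $\hat x$ of $\|B\hat x-w\|$ satisfies $\|\hat x-x\|\le K(\operatorname{tail}_s(x)+\eta)$.*

*Proof.* (a) We use [8, Theorem 4.1]. If $\Phi$ has restricted isometry constant $\delta_{4r}\le0.1$ and $v$ is $r$-sparse, then $j$ iterations of CoSaMP on $\Phi v+e$ give an $r$-sparse $\hat v$ with $\|\hat v-v\|\le2^{-j}\|v\|+15\|e\|$.

Write $x_{S^c}=v+u$, where $v$ is a best $r$-sparse approximation. Let the rows of $P$ be an orthonormal basis of the orthogonal complement of the range of $B_S$, multiplied by $\sqrt{q/(q-|S|)}\le\sqrt2$. Given $B_S$, the matrix $\Phi=PB_{S^c}$ is a normalized Gaussian matrix. By the standard Gaussian bounds [9, Chapter 9], all of the following hold with probability at least $0.95$:

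- $\delta_{4r}(\Phi)\le0.1$;
- $\|B_S^{+}\|\le2$;
- $B$ expands $u$, and every $2r$-sparse vector, by a factor at most $2$.

Now $\|Pw-\Phi v\|\le\sqrt2(2\|u\|+\eta)$. After $O(\log(2+R/\eta))$ iterations, CoSaMP gives $\|\hat v-v\|\le C(\|u\|+\eta)$. If $r=0$, take $\hat v=0$. Output $\hat v$ on $S^c$ and $B_S^+(w-B\hat v)$ on $S$. The error on $S$ is at most $2(2\|\hat v-v\|+2\|u\|+\eta)$, as required.

(b) Put $\alpha=20/K$, and fix a set $F$ of $p=\min(2s,n)$ columns. The least singular value of $B_F$ is at least $\alpha$ provided that $\|B_F\|\le1/\alpha$ and $\|B_Fv\|\ge2\alpha$ on an $\alpha^2$-net of the unit sphere. For $K_0$ large and $q\ge32s$, Gaussian tail bounds show that this fails with probability at most
$$\alpha^q+(3/\alpha^2)^p(4\alpha)^q\le\alpha^{q/2}\le K^{-q/4}.$$
There are at most $(en/s)^{2s}$ sets $F$. For $q\ge CQ$, the bound therefore holds for all of them with probability at least $0.99$.

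Write $x=v+u$, where $v$ is a best $s$-sparse approximation. With probability at least $0.96$ we have $\|Bu\|\le5\|u\|$. Minimality gives
$$\alpha\|\hat x-v\|\le\|B(\hat x-v)\|\le2(5\|u\|+\eta),$$
and the claim follows. ∎

### 2.3 Support estimation at an edge

A real link has an *edge of order $\beta$* if, after possibly replacing $f$ by $-f$, there are $\theta_0$, $a$ and $c_0\in(0,1]$ such that, for both choices of sign,
$$\pm\big(f(\theta_0\pm u)-a\big)\ge c_0\big(\log(e/u)\big)^{-\beta}\qquad(0<u\le c_0).$$
A jump, meaning two different one-sided limits, is an edge of order $0$. The link $f_\beta$ has an edge of order $\beta$ at the origin.

**Lemma 2.3.** *Let $f$ have an edge of order $\beta$, let $\sigma\ge1$, and let $0<\nu=\eta/R\le1/2$. Put $r=\lfloor s\nu^2+s^2/(2n)\rfloor$. From $O(\sigma^2sH\log^{2\beta}(1/\nu))$ features one can compute a set $S$ such that, with probability at least $0.98$,*
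$$|S|\le1601s\qquad\text{and}\qquad\operatorname{tail}_r(x_{S^c})\le3\operatorname{tail}_s(x)+2\eta.$$

*Proof.* Put $M=R/(\nu\sqrt s)$ and $\lambda=c_0/(2M)$. In one *trial*, choose a uniformly random map $h:[n]\to[100s]$ and independent uniform signs $g_i$. Form the bucket sums $u_b=\sum_{h(i)=b}g_ix_i$.

For each $b$, observe $\lceil C\sigma^2\log^{2\beta}(1/\nu)\rceil$ noisy copies of $f(\theta_0+\lambda u_b)$. Let $\chi_b$ be the sign of their average minus $a$. By the edge condition, $\chi_b=\operatorname{sign}(u_b)$ with probability at least $0.99$ whenever $\eta/\sqrt s\le|u_b|\le2M$. Indeed, in that range $c_0\nu^2/2\le\lambda|u_b|\le c_0$.

Let $\mu_i=\mathbb E[g_i\chi_{h(i)}]$, and let $\hat\mu_i$ be its empirical average over $\lceil CH\rceil$ independent trials. Output $S=\{i:|\hat\mu_i|\ge1/2\}$. Hoeffding's inequality gives
$$\Pr(|\hat\mu_i-\mu_i|\ge1/4)\le s/(200n). \tag{2.3}$$

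*Size of $S$.* Given $h$, Bessel's inequality gives $\sum_{h(i)=b}\mathbb E[g_i\chi_b\mid h]^2\le1$. Summing over $b$ and applying Jensen's inequality gives $\sum_i\mu_i^2\le100s$. So at most $1600s$ indices have $|\mu_i|\ge1/4$. By (2.3) and Markov's inequality, with probability at least $0.99$ at most $s$ other indices enter $S$.

*Missed coordinates.* Put $\tau=(\operatorname{tail}_s(x)+\eta)/\sqrt s$. Call $i$ *heavy* if it is among the $s$ largest coordinates and $|x_i|\ge2\tau$. The coordinates that are not heavy have total norm at most $3\operatorname{tail}_s(x)+2\eta$. It suffices to show that $S$ misses at most $r$ heavy coordinates.

At most $s\nu^2$ coordinates exceed $M$ in magnitude. Consider a heavy $i$ with $|x_i|\le M$. With probability at least $0.99$, its bucket contains no other of the $s$ largest coordinates. The contribution of the remaining $n-s$ coordinates has variance at most $\tau^2/100$, so it is at most $\tau$ in magnitude with probability at least $0.99$.

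On these two events, $u_{h(i)}$ has the sign of $g_ix_i$ and magnitude in $[\tau,2M]$. Hence $g_i\chi_{h(i)}=\operatorname{sign}(x_i)$ with probability at least $0.97$, and $|\mu_i|\ge0.94$. By (2.3) and Markov's inequality, with probability at least $0.99$ at most $s^2/(2n)$ such indices are missed. The total number missed is an integer, so it is at most $r$. ∎

> **Algorithm 1.** Set $\eta=\varepsilon/(3C_1)$. All features are chosen in advance, and the two groups of features are independent.
>
> 1. *Support estimation.* Compute $S$ and $r$ as in Lemma 2.3. If $|S|>1601s$, output $0$.
> 2. *Tone estimation.* With $q=\lceil C(s+r\log(en/r))\rceil$, compute $w$ as in Lemma 2.1.
> 3. *Sparse recovery.* Compute $\hat x$ as in Lemma 2.2(a).

**Theorem 2.4 (Upper bounds).** *Let $K\ge K_0$.*

*(a) For real or complex sinusoids and every $\sigma\ge0$, we have $m_f\le CQ(1+L/\kappa)$. No offsets are needed.*

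*(b) Under the assumptions of Lemma 2.1(ii), we have $m_f\le C\sigma^2sHL$.*

*(c) If in addition $f$ has an edge of order $\beta$, then $m_f\le C\sigma^2s(HL^{2\beta}+L)$.*

*Proof.* (a) Complex features give sine features by taking imaginary parts. Combine Lemmas 2.1 and 2.2(b) with $\eta=\varepsilon/K$, and note that $\log(R/\eta)\le2L$.

(b) Combine Lemmas 2.1 and 2.2(a) with $S=\emptyset$, $r=s$ and $\eta=\varepsilon/C_1$.

(c) With probability at least $0.92$, Algorithm 1 has error at most $3C_1(\operatorname{tail}_s(x)+\eta)$, which gives (1.1). The function $t\log(en/t)$ is increasing and subadditive on $[0,n]$. With $\nu=\eta/R$, it follows that
$$r\log\frac{en}r\le s\nu^2\big(H+\log\nu^{-2}\big)+\frac{s^2}{2n}\log\frac{2en^2}{s^2}\le Cs(1+\nu^2H).$$
Step 2 therefore uses $O(\sigma^2Ls(1+\nu^2H))=O(\sigma^2s(L+H))$ features. Step 1 uses $O(\sigma^2sHL^{2\beta})$. ∎

The decoders in (b) and (c) use a number of arithmetic operations and link evaluations polynomial in $n$, $m$ and $R/\varepsilon$. For constant $K$ the same is true in (a), using Lemma 2.2(a). For growing $K$, our decoder in (a) searches over supports.

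## 3. Lower bounds

A *channel* maps a phase $\theta\in\mathbb R$ to a random output. It acts on a vector by acting independently on each coordinate.

We call a channel $Z$ *shiftable* if, given $\phi$ and a sample of $Z(\theta+\phi)$, one can produce a sample of $Z(\theta)$ without knowing $\theta$. We say that $Z$ *dominates* a channel $Y$ if
$$I(U;Y(\theta))\le I(U;Z(\theta))$$
for every joint law of a phase $\theta$ and a finite-valued variable $U$.

Domination extends to vectors of phases, even dependent ones. To see this, replace $Y_j$ by $Z_j$ one coordinate at a time, and apply the definition conditionally on the other outputs.

### 3.1 A layered signal

**Proposition 3.1.** *There are a finite-valued random variable $V$ and a random vector $X\in\mathbb R^n$, independent of the design, with these properties.*

*(a) For every fixed matrix $M$ with $p$ rows, $I(V;MX)\le3pL$.*

*(b) Suppose a $K$-stable scheme observes $Y(Ax+\xi)$, and $Z$ is shiftable and dominates $Y$. Then $I(V;Z(AX)\mid A)\ge cQL$.*

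*Proof.* *A packing.* By a volume argument, the unit ball of $\mathbb R^s$ contains a $1/K$-separated set of size at least $K^s$. There are also at least $(n/4s)^{s/2}$ subsets of $[n]$ of size $s$ with pairwise intersections smaller than $s/2$ [9, Lemma 10.12]. Their normalized indicator vectors are $1$-separated. The larger of these two families is a $1/K$-separated set $\mathcal V$ of $s$-sparse vectors in the unit ball, with
$$|\mathcal V|\ge2,\qquad\log|\mathcal V|\ge\tfrac s5\log(Kn/s).$$

*The layers.* Put $\gamma=1/(36K^2)$ and $\rho_l=(R/2)\gamma^{l-1}$. Let $J\ge1$ be the largest index with $\rho_J\ge8K\varepsilon$. Maximality gives $(J+1)\log(36K^2)>L$, so $J\ge cL/\log K$. Also $\rho_{J+1}\ge2\varepsilon/(9K)\ge\varepsilon^2/R$.

Let $V=(V_1,\dots,V_J)$ have independent entries, uniform in $\mathcal V$. Put $\Gamma=\mathbb EV_1V_1^{\mathsf T}$, and let $G\sim\mathcal N(0,\Gamma)$ be independent of $V$. Define
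$$X_l=\sum_{i=l}^J\rho_iV_i+\rho_{J+1}G,\qquad X=X_1.$$

(a) The covariance of $\sum_i\rho_iV_i$ is at most $R^2\Gamma$. Both the signal part and the Gaussian part of $MX$ lie in the range of $M\Gamma M^{\mathsf T}$, which has dimension at most $p$. After whitening on that range, the Gaussian capacity bound gives
$$I(V;MX)\le\tfrac p2\log\big(1+R^2/\rho_{J+1}^2\big)\le3pL.$$

(b) Since $\operatorname{tr}\Gamma\le1$, we have $\|G\|\le4$ with probability at least $15/16$. On this event $\|X_l\|\le R$, and
$$\operatorname{tail}_s(X_l)\le\|X_l-\rho_lV_l\|\le6\gamma\rho_l\qquad(1\le l\le J).$$
Run the scheme on $X_l$. With probability at least $\frac34\cdot\frac{15}{16}>\frac23$, its output satisfies
$$\|\hat x-\rho_lV_l\|\le6(K+1)\gamma\rho_l+\varepsilon\le\frac{3\rho_l}{8K}.$$
This identifies $V_l$. Write $d(\cdot\|\cdot)$ for binary relative entropy. Fano's inequality and domination give
$$I(V_l;Z(AX_l+\xi)\mid A,\xi)\ge d\big(\tfrac23\,\big\|\,1/|\mathcal V|\big)\ge c\log|\mathcal V|.$$

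The difference $AX-(AX_l+\xi)$ is determined by $A$, $\xi$ and $V_{<l}$. By shiftability, these variables and $Z(AX)$ suffice to simulate $Z(AX_l+\xi)$. Moreover $V_l$ is independent of $V_{<l}$, and $\xi$ is independent of $(V,Z(AX))$ given $A$. Therefore
$$I(V_l;Z(AX)\mid A,V_{<l})\ge c\log|\mathcal V|.$$
Summing over $l$ by the chain rule gives at least $cJ\log|\mathcal V|\ge cQL$. ∎

### 3.2 Sinusoids and dithered links

**Theorem 3.2.** *For real or complex sinusoids and every $\sigma\ge0$,*
$$m_f\ge cQ(1+L/\kappa).$$
*For any real link, a $K$-stable scheme whose offsets are i.i.d. uniform on $[0,2\pi)$ and independent of $A$ needs $m\ge cQL/\kappa$. For the noiseless square wave with such offsets, it needs $m\ge cQL$.*

*Proof.* The channel $Z(\theta)=e^{i\theta}+e$ is shiftable, because multiplication by $e^{-i\phi}$ preserves the law of the noise. It dominates its imaginary part, which is the sine channel. Each use carries at most $\kappa$ nats, by the Gaussian capacity bound. Proposition 3.1 and data processing give
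$$cQL\le I(V;Z(AX)\mid A)\le m\min(\kappa,3L).$$

For uniform offsets, regard the offset as part of the output of the channel $\theta\mapsto(\xi,f(\theta+\xi)+e)$. This channel is shiftable: replace the reported $\xi$ by $\xi+\phi$ modulo $2\pi$. It carries at most $\kappa$ nats per use, and at most $\log2$ for the noiseless square wave. Apply Proposition 3.1(b). ∎

The bound $m\ge cQL/\kappa$ also holds for the weaker guarantee usually stated for CoSaMP, which adds $K/\sqrt s$ times the $\ell_1$ tail to (1.1). To see this, take $G=0$ in the proof of Proposition 3.1(b). The Euclidean tail of $X_l$, and its $\ell_1$ tail divided by $\sqrt s$, are then each at most $2\gamma\rho_l$.

### 3.3 General links

For a real link define
$$\omega_d=\sup_{|\theta-\theta'|\le2\pi2^{-d}}|f(\theta)-f(\theta')|,\qquad W_L(f)=\sum_{d=0}^{\lfloor L\rfloor}\frac{\omega_d}{\sqrt{d+1}}.$$
We first record a strong data processing inequality of a standard kind.

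**Lemma 3.3.** *Let $U$ be finite-valued, let $|\Delta|\le a$, and let $N\sim\mathcal N(0,1)$ be independent of $(U,\Delta)$. Then $I(U;\sqrt t\,\Delta+N)\le ta^2I(U;\Delta)$.*

*Proof.* Put $Y_t=\sqrt t\,\Delta+N$. The identity of Guo, Shamai and Verdú [12] states that $\frac d{dt}I(\Delta;Y_t)=\frac12\mathbb E\operatorname{Var}(\Delta\mid Y_t)$. Apply it to both terms of $I(U;Y_t)=I(\Delta;Y_t)-I(\Delta;Y_t\mid U)$. Pinsker's inequality then gives
$$\frac d{dt}I(U;Y_t)=\tfrac12\mathbb E\big(\mathbb E[\Delta\mid Y_t,U]-\mathbb E[\Delta\mid Y_t]\big)^2\le a^2I(U;\Delta\mid Y_t)\le a^2I(U;\Delta).$$
The last step uses the Markov chain $U\to\Delta\to Y_t$. Integrate from $0$. ∎

A *digit channel* draws a uniform $\zeta\in[0,2\pi)$ and a depth $\mathcal D\in\{0,1,\dots,\infty\}$, independently of each other and of $\theta$. It outputs $\zeta$, $\mathcal D$ and the first $\mathcal D$ binary digits of $(\theta-\zeta)/2\pi$ modulo $1$. It is shiftable: replace the reported $\zeta$ by $\zeta-\phi$ modulo $2\pi$.

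Define $\operatorname{cost}(d)=d$ for finite $d$, and $\operatorname{cost}(\infty)=3L$.

**Lemma 3.4 (Domination by digits).** *Let $f$ be a nonconstant real link and let $\sigma>0$. The channel $Y(\theta)=f(\theta)+e$ is dominated by a digit channel with*
$$\mathbb E\operatorname{cost}(\mathcal D)\le C\,W_L(f)^2/\sigma^2.$$

*Proof.* *Choice of depth.* Let $d_0=0$ and $d_i=2^{i-1}$ for $1\le i\le h$, where $L/2<d_h\le L$. Let $d_{h+1}=\infty$. Then $\operatorname{cost}(d_{i+1})\le3\cdot2^i$ for $0\le i\le h$. For these $i$, define
$$T=\sum_{i=0}^h2^{i/2}\omega_{d_i},\qquad v_i=\frac{2^{i/2}\omega_{d_i}}T,\qquad p_i=\frac{\omega_{d_i}^2}{\sigma^2v_i}.$$
We have $\sum_iv_i=1$ and $\sum_i2^ip_i=T^2/\sigma^2$. Since $\omega_d$ is nonincreasing, grouping the terms of $W_L(f)$ into the blocks $d_{i-1}<d\le d_i$ gives $T\le4W_L(f)$.

Let $j\in\{0,\dots,h+1\}$ be the least index with $\sum_{i\ge j}p_i\le1$. Set $\mathcal D=d_{i+1}$ with probability $p_i$ for each $j\le i\le h$. With the remaining probability, set $\mathcal D=d_j$.

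If $j=0$, then $\operatorname{cost}(d_j)=0$. Otherwise, minimality of $j$ gives
$$\operatorname{cost}(d_j)\le3\cdot2^{j-1}\le3\sum_{i\ge j-1}2^ip_i.$$
In either case $\mathbb E\operatorname{cost}(\mathcal D)\le6T^2/\sigma^2$.

*Domination.* Fix $\zeta$ and a joint law of $(U,\theta)$. Let $b_i$ be the first $d_i$ digits. For $i\le h$, they specify an arc of length $2\pi2^{-d_i}$ containing $\theta$. Let $F_i$ be the value of $f$ at the left endpoint of that arc, and let $F_{h+1}=f(\theta)$.

The value $F_0$ is constant. The increment $F_{i+1}-F_i$ is a function of $b_{i+1}$, bounded in magnitude by $\omega_{d_i}$. Split the noise among the increments by setting
$$Y_i=F_{i+1}-F_i+N_i,\qquad N_i\sim\mathcal N(0,\sigma^2v_i)\text{ independent}.$$
Then $F_0+\sum_iY_i$ is a sample of $Y(\theta)$. The $Y_i$ with $i<j$ can be generated from $b_j$. Hence
$$I(U;Y)\le I(U;b_j)+\sum_{i=j}^hI(U;Y_i\mid b_j,Y_j,\dots,Y_{i-1}).$$
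By Lemma 3.3, applied conditionally, the $i$th summand is at most
$$p_i\,I(U;b_{i+1}\mid b_j,Y_j,\dots,Y_{i-1})\le p_i\,I(U;b_{i+1}\mid b_j).$$
This inequality holds because $Y_j,\dots,Y_{i-1}$ are functions of $b_{i+1}$ and independent noise. Since $b_{i+1}$ determines $b_j$, we obtain
$$I(U;Y)\le\Big(1-\sum_{i\ge j}p_i\Big)I(U;b_j)+\sum_{i\ge j}p_i\,I(U;b_{i+1}).$$
The average of the right side over $\zeta$ is exactly the information that the digit channel carries about $U$. ∎

**Theorem 3.5 (Lower bound for every link).** *For every nonconstant real link and every $\sigma>0$,*
$$m_f\ge c\,\sigma^2L\left(s+\frac{Q}{W_L(f)^2}\right).$$

*Proof.* Let $Z$ be the channel of Lemma 3.4. Condition on $A$ and on all the shifts and depths, which are independent of $(V,X)$.

Suppose $p$ coordinates have infinite depth. Their outputs are functions of $p$ linear measurements of $X$, so by Proposition 3.1(a) they carry at most $3pL$ nats about $V$. Each other coordinate adds at most its depth times $\log2$. Averaging and applying Proposition 3.1(b) gives
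$$cQL\le I(V;Z(AX)\mid A)\le m\,\mathbb E\operatorname{cost}(\mathcal D)\le Cm\,W_L(f)^2/\sigma^2.$$

For the remaining term, take a $3\varepsilon$-separated set of at least $(R/3\varepsilon)^s$ vectors in the ball of radius $R$ in $\mathbb R^s$. A stable scheme identifies a uniformly chosen member with probability at least $3/4$. Each feature carries at most $1/(2\sigma^2)$ nats, so Fano's inequality gives $m\ge c\sigma^2sL$. ∎

**Corollary 3.6 (Optimal rates).** *Equation (1.2) holds. For fixed $K\ge K_0$ and all $\sigma\ge1$, the rates in the table of Section 1.2 hold, with constants depending only on $f$ and $K$.*

*Proof.* Equation (1.2) combines Theorems 2.4(a) and 3.2.

For fixed $K$ we have $Q\asymp sH$. A Lipschitz link has $W_L(f)=O(1)$, so Theorems 2.4(b) and 3.5 give the first row. A bounded link has $W_L(f)^2=O(L)$, so Theorems 2.4(c) and 3.5 give the second.

For the third row, write $f_\beta=g\circ\sin$, where $g$ is odd and nondecreasing. In particular, $f_\beta$ has bounded variation. Suppose $|u-u'|\le\delta\le1/4$. If both points lie in $[-2\sqrt\delta,2\sqrt\delta]$, then $|g(u)-g(u')|\le2g(2\sqrt\delta)$. Otherwise $|g'|\le\beta/\sqrt\delta$ between them, and the difference is at most $\beta\sqrt\delta$.

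Thus $\omega_d=O((d+1)^{-\beta})$. Every link with this modulus satisfies
$$W_L(f)^2=\begin{cases}O(L^{1-2\beta}),&\beta<1/2,\\ O(\log^2L),&\beta=1/2,\\ O(1),&\beta>1/2.\end{cases}$$
Theorem 3.5 now matches Theorem 2.4(c) for $\beta<1/2$, and Theorem 2.4(b) for $\beta>1/2$. ∎
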